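\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\dt}{\Delta t}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OO}{\mathcal O_*}

\begin{document}
\title{Global convergence of a kernel learning FBSDE filter\\ without a likelihood condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel learning FBSDE filter computes values of the filtering density by backward simulation and fits $L$ Gaussian kernels to them at every time step. Lyu and Bao state its convergence in an iterated limit, at rate $L^{-2/(4+d)}$ in dimension $d$, under a smallness condition on the likelihood.

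We specify the sampling and learning steps so that this condition can be dropped, and prove a non-asymptotic bound. For data of smoothness $s\ge2$, with $N$ gradient steps and $M$ backward samples per training point, the error in $L^1\cap L^2$ is of order $\dt+L^{-s/d}+\sqrt{L/(NM)}$, up to logarithms. The exponent $s/d$ is optimal. The kernels may be reselected at every step, the state noise may be degenerate, and the drift and observation function may be unbounded. Pointwise bounds are also given.
\end{abstract}

\section{Introduction}

The optimal filtering problem asks for the conditional law of a hidden state $S_t\in\R^d$ given noisy observations $O_r$, $r\le t$. For linear Gaussian systems the answer is explicit (Kalman and Bucy [1]). For nonlinear systems the usual tool is the particle filter (Gordon, Salmond and Smith [2]). Its convergence is well understood (Crisan and Doucet [3]), and a density can be recovered from the particles by kernel smoothing (Crisan and M\'iguez [4]).

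A second family of methods computes the density itself from the equation of Zakai [5]. First order time discretizations are classical (Picard [6]; Gy\"ongy and Krylov [7]). The kernel learning FBSDE filter (Archibald and Bao [8]) is a meshfree member of this family. It evaluates the predicted density at $N$ random points with $M$ backward samples each, applies Bayes' formula, and fits $L$ Gaussians by stochastic gradient descent.

Our starting point is the main theorem of Lyu and Bao [9]. It asserts pointwise convergence of this filter as $M\to\infty$, then $L\to\infty$, then $\dt\to0$. The rates are $M^{-1/2}$, $L^{-2/(4+d)}$ and $\sqrt{\dt}$ or $\dt$, and the number of gradient steps is not quantified. To make the one-step error recursion a contraction, it assumes
\begin{equation}\label{LB}
\sup_{t,x}\frac{E^x_{t^+}[p(O_t|S_t)]}{E[p(O_t|S_t)]}<\frac1{2\sqrt{1+T^2\|\dv g\|_\infty^2}},
\end{equation}
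where $g$ is the drift and the ratio compares a backward and a forward average of the likelihood. Remark \ref{rem} shows that \eqref{LB} fails for small $\dt$.

The accumulation of fitting errors also limits related results. The bound for kernel collocation of the Zakai equation is conditional on the size of certain stability factors (Nakano [10], corrected version). Gaussian PSD filters have high order, time-uniform guarantees, but for mixing discrete-time models on a bounded set (Cantelobre, Ciliberto, Guedj and Rudi [11]). The bound for the deep BSDE filter contains the training residual, and its constant depends on the number of updates (B{\aa}gmark, Andersson and Larsson [12]). In regression schemes for BSDEs, the squared projection errors add up over the time steps (Gobet, Lemor and Warin [13]).

In this paper we remove \eqref{LB} and the iterated limit. Let $n$ be a large multiple of $\log(L/\dt)$. For $N\ge4nL$ and every $M\ge1$, Theorem \ref{main} bounds the error in $L^1\cap L^2$, and hence in total variation, by a multiple of
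\[
\dt+n^{5s/2}L^{-s/d}+\sqrt{\frac{nL}{NM}},
\]
with exactly $N$ gradient steps per time step. The drift regularity assumed in [9] corresponds to $s=2$, and already $2/d>2/(4+d)$. The theorem also gives pointwise bounds. For nondegenerate noise, and in the order of limits used in [9], the pointwise exponent is again $s/d$.

These results hold for a particular version of the algorithm. We keep the prediction and update formulas analyzed in [9]. We add a covering requirement on some of the kernel centers, a weight in the loss, and a lower bound on the density of the training points. The gradient descent acts on the coefficients only and uses each training point once. We also impose explicit smoothness and growth conditions on the observation function and the initial density.

The proof rests on two observations. First, the noise of the gradient descent is dominated by the energy that projection and backward averaging remove, so each step amplifies the error only by $1+O(\dt)$. Second, a smoothed copy of the solution is exponentially close to every admissible kernel space, so refitting $T/\dt$ times costs only logarithms. Several tools are borrowed:
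\begin{itemize}
\item optimal sampling (Cohen and Migliorati [14]) and its combination with natural gradient descent (Gruhlke, Nouy and Trunschke [15]);
\item the exponential transformation of robust filtering (Clark [16]);
\item local polynomial reproduction (Wendland [17]);
\item commutator estimates in the style of DiPerna and Lions [18];
\item Milstein's separation of mean and mean-square local errors [19].
\end{itemize}

Section 2 describes the model, Section 3 gives the algorithm, Section 4 contains the convergence analysis, and Section 5 concludes.

\section{FBSDE Filter}

On $[0,T]$ consider
\begin{equation}
dS_t=g(S_t)\,dt+\sigma_t\,dW_t,\qquad dO_t=h(S_t)\,dt+dV_t,\qquad O_0=0.
\end{equation}
Here $S_0$ has density $p_0$, the processes $W$ and $V$ are standard Brownian motions of dimensions $d_w$ and $d_y$, and $S_0,W,V$ are independent. Let $p_t$ be the filtering density and put $\|O\|_t=\sup_{r\le t}|O_r|$.

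\begin{assumption}\label{ass}
For some integer $s\ge2$:

(i) $g\in C^{s+1}$ and $h\in C^{s+2}$, and all their derivatives of positive order up to these orders are bounded;

(ii) $\sigma$ is deterministic and Lipschitz in $t$;

(iii) $p_0\in C^s$ and $|\partial^\alpha p_0(x)|\le C_0e^{-c_0|x|^2}$ for $|\alpha|\le s$, with $c_0>0$.
\end{assumption}

Let $Q$ be the reference measure under which $O$ is a Brownian motion independent of $S$. The Kallianpur--Striebel formula [20, Chapter 3] states that $p_t=u_t/Z_t$, where $Z_t=\int u_t$ and
\begin{equation}\label{KS}
\int\varphi u_t\,dx=E_Q\Big[\varphi(S_t)\exp\Big(\int_0^th(S_r)\cdot dO_r-\frac12\int_0^t|h(S_r)|^2dr\Big)\,\Big|\,O\Big]
\end{equation}
for bounded $\varphi$. On $\sigma(O)$, the physical measure $P$ has density $Z_T$ with respect to $Q$.

The FBSDE for the density is linear, so we work with its explicit solution. Fix $t$, take an independent Brownian motion $B$, and run the state equation backward from time $t$:
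\begin{equation}\label{back}
dX_r=-g(X_r)\,dr+\sigma_{t-r}\,dB_r,\qquad X_0=x.
\end{equation}
For $t'\le t$ define
\begin{equation}\label{FK}
\begin{gathered}
U_{t',t}f(x)=E_B\big[f(X_{t-t'})\,\mathcal J e^{I}\big],\qquad
\mathcal J=\exp\Big(-\int_0^{t-t'}\dv g(X_r)\,dr\Big),\\
I=\int_{t'}^th(X_{t-r})\cdot dO_r-\frac12\int_0^{t-t'}|h(X_r)|^2dr.
\end{gathered}
\end{equation}
Then $u_t=U_{0,t}p_0$. Indeed, with $B_r=W_{t-r}-W_t$, the path $S_{t-r}$ solves \eqref{back} from $x=S_t$. For fixed $W$, the map $S_t\mapsto S_0$ is a diffeomorphism with Jacobian $\mathcal J$, and we change variables in \eqref{KS}. The Markov property of $X$ gives $u_t=U_{t',t}u_{t'}$.

Let $\dt=T/\KK$, $t_k=k\dt$, $\Delta O_k=O_{t_k}-O_{t_{k-1}}$ and $U_k=U_{t_{k-1},t_k}$. Put
\[
\psi(x)=x-g(x)\dt,\qquad J(x)=1-\dv g(x)\dt,\qquad \ell_k(x)=e^{h(x)\cdot\Delta O_k-|h(x)|^2\dt/2}.
\]
Up to a factor independent of $x$, $\ell_k$ is the Gaussian likelihood of $\Delta O_k$. The explicit prediction scheme of [9, Section 4.2] and the Bayesian update read
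\begin{equation}\label{scheme}
P_kf(x)=E_\xi\big[(Jf)(\psi(x)+\xi)\big],\qquad A_kf=\ell_kP_kf,
\end{equation}
where $\xi=\sqrt{\dt}\,\sigma_{t_k}\zeta$ and $\zeta\sim N(0,I_{d_w})$. The time-discrete solution is $\bar u_k=A_k\cdots A_1p_0$.

\section{FBSDE Filter Algorithm}

Fix $H\in C^2(\R^d;\R^{d_y})$ with bounded first and second derivatives such that $h-H$ is bounded. One can always take $H=h$, and one can take $H=0$ if $h$ is bounded. For a small tuning constant $a\in(0,1)$, put
\[
a_k=ae^{-t_k/a},\qquad \omega_k(x)=\exp\big(a_k|x|^2-H(x)\cdot O_{t_k}\big),\qquad \|f\|_k=\|\omega_kf\|_{L^2}.
\]
Write $\langle\cdot,\cdot\rangle_k$ for the corresponding inner product. Given integers $L\ge2$ and $n\ge1$, divide $[-2\sqrt n,2\sqrt n]^d$ into $\lfloor(L/2)^{1/d}\rfloor^d$ equal cubic cells. Let $\delta$ be their side length, and set
\begin{equation}\label{lam}
\lambda=12d^{3/2}n^2\delta,\qquad\text{so that}\qquad L^{-1/d}\le\lambda\le C_d\,n^{5/2}L^{-1/d}.
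\end{equation}

\noindent(1) Initialization:
\begin{quote}
Set $Y_0=p_0$. Carry out steps (2)--(6) for $k=1,\dots,\KK$.
\end{quote}

\noindent(2) Kernel selection and resampling:
\begin{quote}
(2.a) Choose kernels $\phi_l(x)=\exp(-|x-z_l|^2/\lambda_l^2)$, $l=1,\dots,L$, with $0<\lambda_l<a^{-1/2}$. Each cell must contain the center of a kernel of bandwidth $\lambda$.

(2.b) Write $\Phi=(\phi_l)_{l\le L}$ and $\Gamma=(\langle\phi_l,\phi_{l'}\rangle_k)_{l,l'}$. Let $\Theta=\Gamma^+$ be the pseudoinverse. Choose a probability density $q$ with
\begin{equation}\label{q}
q(x)\ge\frac1{2L}\,\omega_k(x)^2\,\Phi(x)^\top\Theta\Phi(x).
\end{equation}

(2.c) Draw independent points $x_1,\dots,x_N$ from $q$.
\end{quote}

\noindent(3) Prediction:
\begin{quote}
At each $x=x_i$, draw fresh independent copies $\xi^1,\dots,\xi^M$ of $\xi$ and compute
\[
\widetilde Y_k^-(x)=\frac1M\sum_{m=1}^M(JY_{k-1})(\psi(x)+\xi^m).
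\]
\end{quote}

\noindent(4) Update:
\begin{quote}
Set $\widetilde Y_k(x)=\ell_k(x)\widetilde Y_k^-(x)$. Steps (3) and (4) can also be run at any other point $x$.
\end{quote}

\noindent(5) Kernel learning:
\begin{quote}
With $\rho=n/N$ and $\alpha_0=0\in\R^L$, compute for $i=1,\dots,N$
\[
\alpha_i=\alpha_{i-1}+\rho\,\frac{\omega_k(x_i)^2}{q(x_i)}\big(\widetilde Y_k(x_i)-\alpha_{i-1}\cdot\Phi(x_i)\big)\Theta\Phi(x_i).
\]
Set $Y_k=\alpha_N\cdot\Phi$.
\end{quote}

\noindent(6) Output:
\begin{quote}
Return $\widehat p_k=Y_k/\widehat Z_k$, where $\widehat Z_k=\max\{\int Y_k,\ e^{-(1+\|O\|_{t_k})/a}\}$.
\end{quote}

The choices in (2.a) and (2.b) may depend in any measurable way on the earlier steps, on the observations up to $t_k$, and on pilot simulations. At least half of the kernels are free. They can, for instance, be selected from propagated samples, with bandwidths trained on pilot data as in [8, 9].

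To satisfy \eqref{q}, average any preferred density with the density $\omega_k^2\Phi^\top\Theta\Phi/\operatorname{tr}(\Theta\Gamma)$. If $H$ is affine, the entries of $\Gamma$ are explicit Gaussian integrals. Proposition \ref{var} shows that $\Theta$ can be replaced by a diagonal matrix at the price of more gradient steps.

The coefficients may be negative, which is the reason for the floor in step (6). Taking the positive part of the output does not increase its error.

\section{Convergence Analysis for the kernel learning FBSDE filter}

Constants $c>0$ depend only on the model, that is, on $T$, $s$, the dimensions, $H$ and the data in Assumption \ref{ass}. Finitely many of them occur, and $a$ is taken small compared with all of them. Constants $C$ may also depend on $a$. Both may change from line to line, and $\dt$ and $\lambda$ are taken small in terms of them.

Let $\mathcal F_k$ be generated by the observations up to $t_k$ and the random numbers used in the first $k$ time steps. Put $E_k=E_Q[\,\cdot\,|\mathcal F_k]$. With a generic $C$, write
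\[
\Xi_k=e^{C(1+\|O\|_{t_k}^2)},\qquad \Lambda_k=e^{C(1+|O_{t_{k-1}}|^2)\dt}.
\]
For small $\dt$ we have $E_{k-1}\Xi_k\le\Xi_{k-1}$, with a larger $C$ on the right. Put $\chi_k(x)=a_k|x|^2-H(x)\cdot O_{t_{k-1}}$. Since $H$ has linear growth and $a_k\ge a_\KK=ae^{-T/a}$,
\begin{equation}\label{weights}
\Xi_k^{-1}e^{a_\KK|x|^2/2}\le\omega_k(x)\le\Xi_ke^{2a|x|^2},\qquad e^{\chi_k(x)}\le\Xi_{k-1}e^{2a|x|^2}.
\end{equation}
In particular, $\|f\|_{L^1\cap L^2}:=\|f\|_{L^1}+\|f\|_{L^2}\le\Xi_k\|f\|_k$.

We call $f\in C^s$ \emph{$b$-regular} if $|\partial^\alpha f(x)|\le be^{-c|x|^2}$ for $|\alpha|\le s$.

\subsection{Kernel learning convergence analysis}

Let $\gamma_\lambda(x)=(\pi\lambda^2)^{-d/2}e^{-|x|^2/\lambda^2}$. We use the classical higher order smoothing operator
\[
G_\lambda=\mathrm{Id}-(\mathrm{Id}-\gamma_\lambda*)^s.
\]
Its convolution kernel $K_\lambda$ is a combination of $s$ Gaussians, and $|K_\lambda(y)|\le C\lambda^{-d}e^{-|y|^2/(s\lambda^2)}$. The Fourier transform of $K_\lambda$ is $1-(1-e^{-\lambda^2|\cdot|^2/4})^s$. Hence $\int K_\lambda=1$, and the moments of orders $1,\dots,2s-1$ vanish. If $f$ is $b$-regular, then $G_\lambda f$ is $Cb$-regular, and Taylor's formula gives
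\begin{equation}\label{smooth}
|G_\lambda f(x)-f(x)|\le Cb\lambda^se^{-c|x|^2}.
\end{equation}

Every admissible set of kernels approximates $G_\lambda f$ far more accurately than $G_\lambda f$ approximates $f$.

\begin{lemma}\label{approx}
Let $f$ be $1$-regular and let the kernels satisfy (2.a). Then there is $\beta\in\R^L$ with
\[
\|G_\lambda f-\beta\cdot\Phi\|_k\le\Xi_k\sqrt L\,e^{-cn},\qquad \sum_l|\beta_l|\,\|\phi_l\|_k\le\Xi_k\sqrt L.
\]
\end{lemma}

\begin{proof}
We have $G_\lambda f=\gamma_\lambda*\nu$, where $\nu=\sum_{j<s}(\mathrm{Id}-\gamma_\lambda*)^jf$ satisfies $|\nu(z)|\le Ce^{-c|z|^2}$. We first approximate one translate of $\gamma_\lambda$.

Let $|z|\le\sqrt n$ and $r=4dn^2\delta=\lambda/(3\sqrt d)$. The cube $D=z+[-r,r]^d$ is covered by the cells. Let $\mathcal I$ index the kernels of bandwidth $\lambda$ whose centers lie in $D$. Each point of $D$ is within $2\delta$ of such a center in the maximum norm. For a polynomial $p$ of degree at most $n$, Markov's inequality gives $\sup_D|\partial_jp|\le(n^2/r)\sup_D|p|$. Since $2d\delta n^2/r=1/2$,
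\[
\sup_D|p|\le2\max_{l\in\mathcal I}|p(z_l)|.
\]
By the Hahn--Banach theorem there are numbers $b_l(z)$, zero for $l\notin\mathcal I$, such that $\sum_l|b_l(z)|\le2$ and $p(z)=\sum_lb_l(z)p(z_l)$ for all such $p$. Taking the solution of least Euclidean norm makes them measurable in $z$.

Put $\mathcal E_z(x)=\lambda^{-d}e^{-|x-z|^2/(2\lambda^2)}$. For $|y|\le\lambda/3$, the function $\tau\mapsto\gamma_\lambda(x-z-\tau y)$ is entire. On the disc $|\tau|\le3$ its modulus is
\[
(\pi\lambda^2)^{-d/2}\exp\Big(\frac{-|x-z-y\operatorname{Re}\tau|^2+|y\operatorname{Im}\tau|^2}{\lambda^2}\Big)\le C\mathcal E_z(x).
\]
By Cauchy's estimates, $y\mapsto\gamma_\lambda(x-z-y)$ differs from its Taylor polynomial of degree $n$ by at most $C3^{-n}\mathcal E_z(x)$ on $|y|\le\lambda/3$. This ball contains $D-z$. Therefore
\[
\Big|\gamma_\lambda(x-z)-\sum_lb_l(z)\gamma_\lambda(x-z_l)\Big|\le C3^{-n}\mathcal E_z(x),
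\]
and also $\gamma_\lambda(\cdot-z_l)\le C\mathcal E_z$ for $l\in\mathcal I$.

By \eqref{weights} and \eqref{lam}, $\|\mathcal E_z\|_k\le\Xi_k\sqrt L\,e^{4a|z|^2}$ for every $z\in\R^d$. Take
\[
\beta_l=(\pi\lambda^2)^{-d/2}\int_{|z|\le\sqrt n}\nu(z)b_l(z)\,dz.
\]
Both claims follow by integrating the preceding bounds against $|\nu|$. The omitted region contributes at most $\Xi_k\sqrt L\int_{|z|>\sqrt n}e^{(4a-c)|z|^2}dz$ to the first one.
\end{proof}

Next we bound the error of step (5). It is essential that $\|f-w\|_k^2$ appears with coefficient one.

\begin{lemma}\label{sgd}
Condition on the observations up to $t_k$ and on all choices made before step (2.c). Put
\[
f=A_kY_{k-1},\qquad v=\int\omega_k^2\Var\widetilde Y_k(x)\,dx,
\]
and suppose that $\|f\|_k$ and $v$ are finite. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_k$-orthogonal projection onto the span of the kernels. If $N\ge4nL$, then for every $w$ with $\|w\|_k<\infty$,
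\[
E\|Y_k-w\|_k^2\le\|f-w\|_k^2+\frac{2nL}N\,v+2\|w-\Pi w\|_k^2+e^{-n}\|w\|_k^2.
\]
\end{lemma}

\begin{proof}
Drop the index $k$ from the norms. Write $F_i=\alpha_i\cdot\Phi=F_{i-1}+\rho\Delta_i$, and define $\mathcal T\varphi=\Phi^\top\Theta\langle\Phi,\varphi\rangle$. The label $\widetilde Y_k(x)$ has mean $f(x)$, and $\Theta\Gamma\Theta\le\Theta$. By \eqref{q}, conditionally on the first $i-1$ iterations,
\begin{equation}\label{step}
E\Delta_i=\mathcal T(f-F_{i-1}),\qquad E\|\Delta_i\|^2\le2L\big(\|f-F_{i-1}\|^2+v\big).
\end{equation}
Since $\Theta=\Gamma^+$, we have $\mathcal T=\Pi$. Put $r_i=F_i-\Pi f$ and $f^\perp=f-\Pi f$. Then $Er_i=(1-\rho)Er_{i-1}$ and
\[
E\|r_i\|^2\le(1-2\rho+2L\rho^2)E\|r_{i-1}\|^2+2L\rho^2(\|f^\perp\|^2+v).
\]
As $4L\rho\le1$, the first coefficient is at most $1-\rho$. With $\tau=(1-\rho)^N\le e^{-n}$, we get
\[
Er_N=-\tau\Pi f,\qquad E\|r_N\|^2\le\tau\|\Pi f\|^2+2L\rho(\|f^\perp\|^2+v).
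\]
Now $F_N-w=r_N+\Pi(f-w)-w^\perp$, so
\begin{align*}
E\|F_N-w\|^2\le{}&\|\Pi(f-w)\|^2+\|w^\perp\|^2+2L\rho(\|f^\perp\|^2+v)\\
&+\tau\big(\|\Pi f\|^2-2\langle\Pi f,\Pi(f-w)\rangle\big).
\end{align*}
The last bracket equals $\|\Pi w\|^2-\|\Pi(f-w)\|^2$, which is at most $\|w\|^2$. Finally, $2L\rho\|f^\perp\|^2\le\|(f-w)^\perp\|^2+\|w^\perp\|^2$.
\end{proof}

\subsection{Prediction convergence analysis}

Inequality \eqref{stab1} below bounds the second moment of a single backward sample. It therefore controls the mean and the variance of the prediction together.

\begin{lemma}\label{pred}
For measurable $f$,
\begin{gather}
\int e^{2\chi_k(x)}E_\xi\big|(Jf)(\psi(x)+\xi)\big|^2dx\le\Lambda_k\|f\|_{k-1}^2,\label{stab1}\\
e^{2\chi_k(x)}|P_kf(x)|^2\le\Lambda_k\,E_\xi\big[(\omega_{k-1}f)^2(\psi(x)+\xi)\big].\label{stab2}
\end{gather}
These bounds also hold if $\zeta$ is bounded and centered instead of Gaussian. If $f$ is $b$-regular, then
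\begin{equation}\label{variance}
\Var_\xi\big[(Jf)(\psi(x)+\xi)\big]\le Cb^2\dt\,e^{-c|x|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $o=O_{t_{k-1}}$, let $x$ and $y$ be related by $y=\psi(x)+\xi$, and put
\[
\mathcal R=2\chi_k(x)-2\log\omega_{k-1}(y).
\]
For small $\dt$, $\psi$ is a diffeomorphism, so either point determines the other given $\xi$. We claim that $E_\xi e^{\mathcal R}\le\Lambda_k$ whether $x$ or $y$ is held fixed.

Call the fixed point $z$. In both cases $|x-y+\xi|\le C\dt(1+|z|+|\xi|)$. Hence
\begin{gather*}
|x|^2-|y|^2\le-2z\cdot\xi+C|\xi|^2+C\dt(1+|z|^2),\\
|H(x)-H(y)-\Upsilon|\le C\dt(1+|z|+|\xi|).
\end{gather*}
Here $\Upsilon=H(z)-H(z+\xi)$ if $z=x$, and $\Upsilon=H(z-\xi)-H(z)$ if $z=y$. In both cases $|\Upsilon|\le C|\xi|$ and $|E\Upsilon|\le C\dt$. The constants so far do not depend on $a$. Moreover,
\[
a_k|x|^2-a_{k-1}|y|^2=a'(|x|^2-|y|^2)-(a_{k-1}-a_k)|z|^2
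\]
for one of the values $a'\in\{a_{k-1},a_k\}$. Using $C|o||z|\le a_{k-1}|z|^2+C^2|o|^2/a_\KK$, we obtain
\[
\mathcal R\le\mathcal U+C|\xi|^2+\big(C_1a_{k-1}\dt-2(a_{k-1}-a_k)\big)|z|^2+C(1+|o|^2)\dt,
\]
where $\mathcal U=-4a'z\cdot\xi-2\Upsilon\cdot o$ and $C_1$ does not depend on $a$.

Any random variable with $|\mathcal V|\le b|\zeta|$ satisfies
\[
Ee^{\mathcal V}\le1+|E\mathcal V|+E\big[\mathcal V^2e^{|\mathcal V|}\big]\le\exp(|E\mathcal V|+Cb^2),
\]
because $b|\zeta|\le b^2+|\zeta|^2/4$. Apply this to $\mathcal V=2\mathcal U$, with $b$ a multiple of $\sqrt{\dt}(a_{k-1}|z|+|o|)$. Together with $Ee^{C|\xi|^2}\le e^{C'\dt}$ and the Cauchy--Schwarz inequality, it gives
\[
E_\xi e^{\mathcal R}\le\Lambda_k\exp\Big(\big(C_2a_{k-1}\dt-2(a_{k-1}-a_k)\big)|z|^2\Big),
\]
with $C_2$ independent of $a$. For $\dt\le a$ we have $2(a_{k-1}-a_k)\ge a_{k-1}\dt/a$. The claim follows when $a\le1/C_2$.

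Both $J^2$ and the Jacobian of $\psi^{-1}$ are at most $1+C\dt$. For \eqref{stab1}, change variables from $x$ to $y$ and use the claim with $y$ fixed. For \eqref{stab2}, use the Cauchy--Schwarz inequality and the claim with $x$ fixed. Finally,
\[
|(Jf)(\psi(x)+\xi)-(Jf)(\psi(x))|\le Cb|\xi|e^{-c|x|^2+C|\xi|^2}
\]
gives \eqref{variance}.
\end{proof}

\subsection{Bayesian update convergence analysis}

Let $\epsilon$ be $\mathcal F_{k-1}$-measurable. We say that a random function $R$ has \emph{size $\epsilon$} at step $k$ if, for all $x$,
\[
\big(E_{k-1}R(x)^4\big)^{1/4}\le\sqrt{\dt}\,\epsilon\,e^{-c|x|^2},\qquad |E_{k-1}R(x)|\le\dt\,\epsilon\,e^{-c|x|^2}.
\]
The next lemma takes the place of condition \eqref{LB}.

\begin{lemma}\label{update}
We have $E_{k-1}[\omega_k^2\ell_k^2]\le e^{C\dt}e^{2\chi_k}$. If $F$ is an $\mathcal F_{k-1}$-measurable function and $R$ has size $\epsilon$, then at every $x$,
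\[
E_{k-1}\big[\omega_k^2(\ell_kF+R)^2\big]\le e^{C\dt}e^{2\chi_k}F^2+\Xi_{k-1}\dt\,\epsilon^2e^{-c|x|^2}.
\]
\end{lemma}

\begin{proof}
Since $\omega_k=e^{\chi_k-H\cdot\Delta O_k}$,
\[
E_{k-1}[\omega_k^2\ell_k^2]=e^{2\chi_k}\exp\big((2|h-H|^2-|h|^2)\dt\big).
\]
This proves the first claim, because $h-H$ is bounded.

For the cross term, write $\omega_k^2\ell_k=e^{2\chi_k}m$ with $m=\exp((h-2H)\cdot\Delta O_k-|h|^2\dt/2)$. Then
\[
\big(E_{k-1}(m-1)^2\big)^{1/2}\le C\sqrt{\dt}\,(1+|x|^2)e^{C\dt|x|^2}.
\]
Splitting $mR=R+(m-1)R$ gives $|E_{k-1}[mR]|\le C\dt\,\epsilon e^{-c|x|^2}$. The cross term is therefore at most
\[
e^{2\chi_k}\big(\dt F^2+C\dt\,\epsilon^2e^{-c|x|^2}\big).
\]
By the Cauchy--Schwarz inequality, $E_{k-1}[\omega_k^2R^2]\le Ce^{2\chi_k}\dt\,\epsilon^2e^{-c|x|^2}$. Conclude with \eqref{weights}.
\end{proof}

The random factors $\Lambda_k$ and $\Xi_{k-1}$ will be removed by the discount
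\[
D_k=\exp\big(-C_*(1+t_k)(1+\|O\|_{t_k}^2)\big).
\]
Replacing $\|O\|_{t_k}$ by $\|O\|_{t_{k-1}}$ gives an $\mathcal F_{k-1}$-measurable upper bound for $D_k$. So for $C_*$ large enough and nonnegative $\vartheta,\vartheta',\epsilon$,
\begin{equation}\label{discount}
E_{k-1}\vartheta\le\Lambda_k\vartheta'+\Xi_{k-1}\epsilon
\quad\Longrightarrow\quad
E_{k-1}[D_k\vartheta]\le D_{k-1}\vartheta'+\epsilon.
\end{equation}

\subsection{FBSDE numerical scheme convergence}

\begin{lemma}\label{reg}
The functions $u_{t_k}$ and $\bar u_k$ are $\Xi_k$-regular. For small $a$,
\[
e^{-(1+\|O\|_{t_k})/a}\le Z_{t_k}\le\Xi_k.
\]
\end{lemma}

\begin{proof}
Let $t=t_k$ and $b=\|O\|_t$. Both functions have the form $E_B[p_0(X_t)\mathcal Je^I]$. For $u_t$ this is \eqref{FK}. For $\bar u_k$, $X$ is the Euler scheme for \eqref{back}, interpolated with frozen coefficients, and
\[
\mathcal J=\prod_{j=1}^kJ(X_{t_j}),\qquad e^I=\prod_{j=0}^{k-1}\ell_{k-j}(X_{t_j}).
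\]
Integration or summation by parts turns the observation term of $I$ into
\[
h(x)\cdot O_t+\int_0^t\widetilde O_r\cdot dh(X_r).
\]
Here $\widetilde O_r=O_{t-r}$ in the first case, and $\widetilde O_r=O_{t-t_{j+1}}$ on $[t_j,t_{j+1})$ in the second. We may now fix the path $O$. By It\^o's formula, $dh(X_r)$ has a bounded diffusion coefficient and a drift bounded by $C(1+\sup_r|X_r|)$.

Let $B^*$ be the supremum of the norm of the noise term of $X$. It has Gaussian tails, uniformly in $\dt$. Gronwall's inequality, applied in both time directions, gives
\[
\sup_r|X_r|\le C(1+|x|+B^*),\qquad |x|\le C(1+|X_t|+B^*).
\]
The noise is additive, so the $x$-derivatives of $X_r$ of orders $1,\dots,s$ are bounded by constants. So are $\mathcal J$ and its derivatives up to order $s$. Consequently, for each $p<\infty$ and $|\alpha|\le s$, in the $L^p$ norm over $B$,
\begin{gather*}
\|\partial^\alpha(p_0(X_t)\mathcal J)\|_p\le Ce^{-c|x|^2},\qquad \|e^I\|_p\le e^{C(1+b^2+b|x|)},\\
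\|\partial^\alpha I\|_p\le C(1+b)(1+|x|)\quad(\alpha\ne0).
\end{gather*}
For the second bound, discard the negative $|h|^2$ term and note that the martingale part of $I$ has quadratic variation at most $Cb^2$. The third bound uses the Burkholder--Davis--Gundy inequality and $h\in C^{s+2}$. These bounds justify differentiation under $E_B$. Regularity follows from H\"older's inequality and $Cb|x|\le c|x|^2/2+C'b^2$. Integrating $u_t$ gives the upper bound for $Z_t$.

For the lower bound, $m_r=Eh(S_r)$ is Lipschitz in $r$ by It\^o's formula. Jensen's inequality in \eqref{KS} and integration by parts give
\[
\log Z_t\ge\int_0^tm_r\cdot dO_r-C\ge-C(1+b),
\]
with $C$ independent of $a$.
\end{proof}

\begin{lemma}\label{local}
Let $f$ be $\mathcal F_{k-1}$-measurable and $1$-regular. Then

(i) $(G_\lambda A_k-A_kG_\lambda)f$ has size $C\lambda^s$;

(ii) $(U_k-A_k)f$ has size $C\dt$.
\end{lemma}

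\begin{proof}
Condition on $\mathcal F_{k-1}$, so that $f$ is deterministic.

(i) Put $j(x)=\ell_k(x)J(\psi(x)+\xi)$ and $\Delta g(y)=g(x)-g(x-y)$. Since $\psi(x-y)=\psi(x)-y+\dt\,\Delta g(y)$, the commutator at $x$ equals
\[
E_\xi\int K_\lambda(y)\big[\varphi_1(y)\theta_1(y)+\varphi_2(y)\cdot\theta_2(y)\big]dy,
\]
where
\begin{align*}
\varphi_1(y)&=j(x-y)-j(x),&\theta_1(y)&=f(\psi(x-y)+\xi),\\
\varphi_2(y)&=\dt\,j(x)\Delta g(y),&\theta_2(y)&=\int_0^1\nabla f\big(\psi(x)+\xi-y+\tau\dt\,\Delta g(y)\big)d\tau.
\end{align*}
Note that $\varphi_i(0)=0$. On the ball of radius $|y|$, the derivatives of $\varphi_i$ of orders $1,\dots,s$ are bounded by
\[
\mathcal A=C(|\Delta O_k|+\dt)\exp\big(C(1+|x|+|y|)(1+|\Delta O_k|)\big).
\]
On the same ball, the derivatives of $\theta_i$ of orders $0,\dots,s-1$ are bounded by
\[
\mathcal B=C\exp(-c|x|^2+C|y|^2+C|\xi|^2).
\]

Expand $\varphi_i$ to degree $s-1$ and $\theta_i$ to degree $s-2$ at $y=0$. The product of the two Taylor polynomials contains only monomials of degrees $1,\dots,2s-3$, so its integral against $K_\lambda$ vanishes. The rest of $\varphi_i\theta_i$ is at most $C\mathcal A\mathcal B|y|^s(1+|y|)^s$. Moreover,
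\[
\|\mathcal A\|_{L^4(Q)}\le C\sqrt{\dt}\exp\big(C(|x|+|y|)+C\dt(|x|^2+|y|^2)\big).
\]
Minkowski's inequality now gives the required fourth moment bound.

Since $E_{k-1}\ell_k=1$, the mean of the commutator is $(G_\lambda P_k-P_kG_\lambda)f$. This is the same expression with $\ell_k=1$. In that case we may take $\mathcal A=C\dt$, which gives the required bound on the mean.

(ii) Write $\OO(\epsilon)$ for a random variable depending on $(x,B,O)$ whose $L^p$ norm is at most $C\epsilon e^{\kappa|x|^2}$, for any given $p<\infty$ and $\kappa>0$, once $\dt$ is small. By H\"older's inequality these orders multiply. Only finitely many pairs $(p,\kappa)$ are needed.

Use \eqref{back} and \eqref{FK} with $t=t_k$ and $t'=t_{k-1}$. Put
\[
X=X_{\dt},\qquad \bar X=\psi(x)+\sigma_{t_k}B_{\dt},\qquad \beta_r=\int_0^r\sigma_{t_k-\tau}\,dB_\tau.
\]
For $F=g,\dv g,h$ and $r\le\dt$, Taylor's formula gives
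\[
F(X_r)-F(x)=\nabla F(x)\beta_r+\OO(\dt).
\]
The same holds for $\bar X$, with $\sigma_{t_k}B_{\dt}$ in place of $\beta_r$. Since $\sigma$ is Lipschitz, it follows that
\[
X-\bar X=\Upsilon_1+\OO(\dt^2),\qquad \mathcal J-J(\bar X)=\Upsilon_2+\OO(\dt^2).
\]
Here $\Upsilon_1$ and $\Upsilon_2$ are $\OO(\dt^{3/2})$ and linear in $B$, hence centered.

On the convex hull of $x,X,\bar X$, the derivatives of $f$ up to order two are $e^{-c|x|^2}\OO(1)$. This hull has diameter $\OO(\sqrt{\dt})$. Therefore
\[
\mathcal Jf(X)-(Jf)(\bar X)=\nabla f(x)\cdot\Upsilon_1+f(x)\Upsilon_2+e^{-c|x|^2}\OO(\dt^2),
\]
and so
\begin{equation}\label{weak}
\big|E_B[\mathcal Jf(X)]-P_kf(x)\big|\le C\dt^2e^{-c|x|^2}.
\end{equation}
Given $B$, both $e^I$ and $\ell_k(x)$ have $Q$-mean one. Thus \eqref{weak} is the required bound on the mean.

Next write $e^I=\ell_k(x)e^{I'}$. Then
\[
I'=\Upsilon_3+\OO(\dt^{3/2}),\qquad \Upsilon_3=\int_{t_{k-1}}^{t_k}\big(\nabla h(x)\beta_{t_k-r}\big)\cdot dO_r=\OO(\dt),
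\]
and $E_B\Upsilon_3=0$. Conditionally on $B$, the stochastic integrals are Gaussian, so $\ell_k(x)$ and $e^{|I'|}$ are $\OO(1)$. Hence
\[
\mathcal Jf(X)(e^{I'}-1)=f(x)\Upsilon_3+e^{-c|x|^2}\OO(\dt^{3/2}).
\]
Take $E_B$, combine with \eqref{weak}, and multiply by $\ell_k(x)$. This gives $(U_k-A_k)f(x)=e^{-c|x|^2}\OO(\dt^{3/2})$, which is the fourth moment bound.
\end{proof}

\begin{lemma}\label{time}
For all $k\le\KK$ and all $x$,
\[
E_Q\big[D_k\,\omega_k(x)^2|\bar u_k(x)-u_{t_k}(x)|^2\big]\le T\dt^2.
\]
\end{lemma}

\begin{proof}
The error $\bar e_k=\bar u_k-u_{t_k}$ satisfies $\bar e_k=\ell_kP_k\bar e_{k-1}+(A_k-U_k)u_{t_{k-1}}$. By Lemmas \ref{reg} and \ref{local}(ii), the last term has size $\Xi_{k-1}\dt$. Lemma \ref{update} and \eqref{stab2} give
\[
E_{k-1}(\omega_k\bar e_k)^2(x)\le\Lambda_kE_\xi\big[(\omega_{k-1}\bar e_{k-1})^2(\psi(x)+\xi)\big]+\Xi_{k-1}\dt^3.
\]
By \eqref{discount}, $\sup_xE_Q[D_k(\omega_k\bar e_k)^2(x)]$ increases by at most $\dt^3$ per step. It vanishes at $k=0$.
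\end{proof}

\subsection{Unified Convergence Analysis}

We now impose, for a large enough $C$,
\begin{equation}\label{param}
\dt\le1/C,\qquad \lambda\le1/C,\qquad n\ge C\log(L/\dt),\qquad N\ge4nL,\qquad M\ge1.
\end{equation}
The second condition asks that $L$ exceed a multiple of $n^{5d/2}$, so $L$ and $\dt$ are coupled only through a logarithm. Put
\[
\eta=\lambda^s+\sqrt{\frac{nL}{NM}}\ \le\ Cn^{5s/2}L^{-s/d}+\sqrt{\frac{nL}{NM}}.
\]

\begin{lemma}\label{global}
Under \eqref{param}, and for $C_*$ large enough, $E_Q\big[D_k\|Y_k-\bar u_k\|_k^2\big]\le C\eta^2$ for all $k\le\KK$.
\end{lemma}

\begin{proof}
Let $w_k=G_\lambda\bar u_k$ and $e_k=Y_k-w_k$. Then
\[
A_kY_{k-1}-w_k=\ell_kP_ke_{k-1}+R_k,\qquad R_k=(A_kG_\lambda-G_\lambda A_k)\bar u_{k-1}.
\]
By Lemmas \ref{reg} and \ref{local}(i), $w_k$ is $\Xi_k$-regular and $R_k$ has size $\Xi_{k-1}\lambda^s$. Define
\[
v_k(f)=\int\omega_k^2\ell_k^2\Var_\xi\big[(Jf)(\psi(x)+\xi)\big]dx.
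\]
The quantity $v$ of Lemma \ref{sgd} equals $v_k(Y_{k-1})/M$, so it is at most $2(v_k(e_{k-1})+v_k(w_{k-1}))/M$. The finiteness assumptions of that lemma hold almost surely, by Lemmas \ref{pred} and \ref{update}.

Apply Lemma \ref{sgd} with $w=w_k$. By Lemma \ref{approx}, its last two terms are at most $\Xi_kLe^{-cn}$. By \eqref{lam} and \eqref{param}, this is at most $\Xi_k\dt\lambda^{2s}$. Since $4nL/(NM)\le1$, we obtain
\begin{align*}
E_{k-1}\|e_k\|_k^2\le{}&E_{k-1}\big[\|\ell_kP_ke_{k-1}+R_k\|_k^2+v_k(e_{k-1})\big]\\
&+\frac{4nL}{NM}E_{k-1}v_k(w_{k-1})+\Xi_{k-1}\dt\lambda^{2s}.
\end{align*}
The right side no longer involves the choices made in step (2) at time $t_k$. By Lemma \ref{update}, its first term is at most
\[
e^{C\dt}\int e^{2\chi_k}\Big(|P_ke_{k-1}|^2+\Var_\xi\big[(Je_{k-1})(\psi(x)+\xi)\big]\Big)dx+\Xi_{k-1}\dt\lambda^{2s}.
\]
The expression in the large parentheses is exactly the second moment in \eqref{stab1}. Also, \eqref{variance}, \eqref{weights} and Lemma \ref{update} give $E_{k-1}v_k(w_{k-1})\le\Xi_{k-1}\dt$. Thus
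\[
E_{k-1}\|e_k\|_k^2\le\Lambda_k\|e_{k-1}\|_{k-1}^2+\Xi_{k-1}\dt\,\eta^2.
\]
By \eqref{discount}, $E_Q[D_k\|e_k\|_k^2]\le\|e_0\|_0^2+T\eta^2$. Finally, \eqref{smooth} gives $\|e_0\|_0\le C\lambda^s$ and $\|w_k-\bar u_k\|_k\le\Xi_k\lambda^s$.
\end{proof}

We can now state the main result. The expectation is taken under the physical measure $P$, over both the observations and the simulations.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, for every $T>0$ there is $a_*>0$ with the following property. For each $a\in(0,a_*]$ there is a constant $C$ such that the bounds below hold for all parameters satisfying \eqref{param}, all admissible choices in step (2), and all $1\le k\le\KK$. Write
\[
[\![\vartheta]\!]=\Big(E\big[e^{-C\|O\|_T^2}\vartheta^2\big]\Big)^{1/2}.
\]

(a) The learned density satisfies
\[
\big[\!\big[\,\|\widehat p_k-p_{t_k}\|_{L^1\cap L^2}\big]\!\big]\le C(\dt+\eta).
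\]

(b) For $0<\mu\le1$, the function $G_\mu\widehat p_k$, which is a combination of $sL$ Gaussians, satisfies
\[
\sup_x\,[\![G_\mu\widehat p_k(x)-p_{t_k}(x)]\!]\le C\big(\dt+\mu^s+\mu^{-d/2}\eta\big).
\]

(c) If $\sigma_t\sigma_t^\top$ is positive definite on $[0,T]$, the updated density of step (4) satisfies
\[
\sup_x\,[\![\widetilde Y_k(x)/\widehat Z_k-p_{t_k}(x)]\!]\le C\big(\dt+\dt^{-d/4}\eta+\sqrt{\dt/M}\big).
\]
\end{theorem}

\begin{proof}
We have $dP/dQ=Z_T\le\Xi_\KK$. If the constant in $[\![\cdot]\!]$ is large enough, then $[\![\Xi_\KK\vartheta]\!]^2\le CE_Q[D_j\vartheta^2]$ for every $j\le\KK$. So factors $\Xi$ can be absorbed. Lemmas \ref{time} and \ref{global}, with \eqref{weights}, give
\begin{equation}\label{two}
[\![\Xi_\KK(\bar u_k-u_{t_k})(x)]\!]\le C\dt\,e^{-a_\KK|x|^2/2},\qquad \big[\!\big[\Xi_\KK\|Y_k-\bar u_k\|_k\big]\!\big]\le C\eta.
\end{equation}
Integrating the first bound in $x$ and adding the second, we get
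\begin{equation}\label{unnorm}
\big[\!\big[\Xi_\KK\|Y_k-u_{t_k}\|_{L^1\cap L^2}\big]\!\big]\le C(\dt+\eta).
\end{equation}

By Lemma \ref{reg}, the floor in step (6) is at most $Z_{t_k}$. Hence $|\widehat Z_k-Z_{t_k}|\le\|Y_k-u_{t_k}\|_{L^1}$, and both $\widehat Z_k$ and $Z_{t_k}$ are at least $\Xi_k^{-1}$. So for any function $F$,
\begin{equation}\label{norm}
|F(x)/\widehat Z_k-p_{t_k}(x)|\le\Xi_k\big(|F(x)-u_{t_k}(x)|+e^{-c|x|^2}\|Y_k-u_{t_k}\|_{L^1}\big).
\end{equation}
Taking $F=Y_k$ and using \eqref{unnorm} proves (a).

For (b), take $F=G_\mu Y_k$. Since $\|K_\mu\|_{L^2}\le C\mu^{-d/2}$, Lemma \ref{reg} and Taylor's formula give
\[
|G_\mu Y_k(x)-\bar u_k(x)|\le C\mu^{-d/2}\|Y_k-\bar u_k\|_{L^2}+\Xi_k\mu^s.
\]
Now apply \eqref{two}--\eqref{norm}.

For (c), take $F=\widetilde Y_k$ and split $Y_{k-1}=\bar u_{k-1}+f$ in step (3). The part of $\widetilde Y_k(x)$ coming from $\bar u_{k-1}$ has simulation mean $\bar u_k(x)$. By \eqref{variance}, its squared deviation from this mean has $E_{k-1}$-expectation at most $\Xi_{k-1}\dt/M$.

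The density of $\xi$ is now at most $C\dt^{-d/2}e^{-|\cdot|^2}$. The part coming from $f$ therefore has conditional second moment at most
\[
C\dt^{-d/2}e^{|h(x)|^2\dt}\int f(y)^2e^{-|y-\psi(x)|^2}dy\le\Xi_{k-1}\dt^{-d/2}\|f\|_{k-1}^2.
\]
Here we used $\omega_{k-1}(y)^{-2}e^{-|y-\psi(x)|^2}\le\Xi_{k-1}e^{-a_\KK|\psi(x)|^2/2}$ and $|\psi(x)|\ge|x|/2-1$. Lemma \ref{global} at step $k-1$ and \eqref{two}--\eqref{norm} complete the proof.
\end{proof}

The factor $e^{-C\|O\|_T^2}$ records how the constants depend on the observations. On each event $\{\|O\|_T\le b\}$, the theorem gives ordinary root mean square bounds. Since $\|O\|_T$ has Gaussian tails under $P$, part (a) and Markov's inequality also give, for some $\kappa>0$,
\[
P\big(\|\widehat p_k-p_{t_k}\|_{L^1\cap L^2}>z(\dt+\eta)\big)\le Cz^{-\kappa},\qquad z\ge1.
\]

The Monte Carlo term in $\eta$ never exceeds $(4M)^{-1/2}$. It tends to zero even for $M=1$, provided $N/(nL)\to\infty$.

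In (b), the choice $\mu=\lambda^{2s/(2s+d)}$ gives the exponent $2s^2/(d(2s+d))$ in $L$, with no negative power of $\dt$. This exceeds $2/(4+d)$ whenever $d\le3$ or $s\ge1+\sqrt d$. In the order of limits of [9], part (c) gives the pointwise rates $M^{-1/2}$, $L^{-s/d}$ and $\dt$, up to logarithms, for all $d$ and all $s\ge2$.

The same proof covers two variants. The first uses an ordinary gradient step with one learning rate per coefficient. The second removes the backward simulation.

\begin{proposition}\label{var}
(i) Take $\Theta=\operatorname{diag}\big(1/(L\|\phi_l\|_k^2)\big)$ and $\rho=N^{-2/3}$. If $N\ge(L/\dt)^C$ with $C$ large, then Theorem \ref{main} holds with $\eta=\lambda^s$, for every $M\ge1$.

(ii) Let $s\ge4$. In step (3), replace the random samples by the $2d_w$ vectors $\pm\sqrt{d_w\dt}\,\sigma^j$, where $\sigma^j$ are the columns of $\sigma_{t_k}$. Then Theorem \ref{main}(a) holds with $\eta=\lambda^s$.
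\end{proposition}

\begin{proof}
(i) Use the notation of Lemma \ref{sgd}. The matrix $\Theta^{1/2}\Gamma\Theta^{1/2}$ has trace one. Hence $0\le\mathcal T\le\mathrm{Id}$ and $\Theta\Gamma\Theta\le\Theta$, and \eqref{step} still holds. With $\mathcal C_i=(\mathrm{Id}-\rho\mathcal T)^i$, we have $EF_i=f-\mathcal C_if$. The variances $s_i=E\|F_i-EF_i\|^2$ satisfy
\[
s_i\le s_{i-1}+2L\rho^2(s_{i-1}+\|f\|^2+v).
\]
Thus $s_N\le4LN^{-1/3}(\|f\|^2+v)$ when $2LN^{-1/3}\le1$.

For the bias, $\|EF_N-w_k\|\le\|f-w_k\|+\|\mathcal C_Nw_k\|$. For any $\beta\in\R^L$ and $\|\varphi\|=1$, the Cauchy--Schwarz inequality gives
\[
|\langle\mathcal C_N(\beta\cdot\Phi),\varphi\rangle|^2\le L\sum_l\beta_l^2\|\phi_l\|^2\,\langle\mathcal T\mathcal C_N\varphi,\mathcal C_N\varphi\rangle\le\frac L{\rho N}\sum_l\beta_l^2\|\phi_l\|^2.
\]
By Lemma \ref{approx}, $\|\mathcal C_Nw_k\|^2\le\Xi_k(Le^{-cn}+L^2N^{-1/3})$. Our conditions on $n$ and $N$ make the bracket at most $\dt^2\lambda^{2s}/8$. Young's inequality and $\|f\|^2\le2\|f-w_k\|^2+\Xi_k$ now yield
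\[
E\|Y_k-w_k\|^2\le(1+2\dt)\|f-w_k\|^2+\tfrac12\lambda^{2s}v+\Xi_k\dt\lambda^{2s}.
\]
Use this in place of Lemma \ref{sgd} in the proof of Lemma \ref{global}.

(ii) Keep $\bar u_k$ and $w_k$ as before, and let $P_k'$ be the new prediction operator. The new increments have the same moments as $\xi$ up to order three. Taylor's formula gives
\[
|(P_k'-P_k)w_{k-1}(x)|\le\Xi_{k-1}\dt^2e^{-c|x|^2}.
\]
So $R_k$ gains a term of size $\Xi_{k-1}\dt$. The labels are now deterministic, so $v=0$, and \eqref{stab1} still applies. The proof of Lemma \ref{global} gives the bound $C(\lambda^s+\dt)^2$, and (a) follows as before.
\end{proof}

Suppose that Assumption \ref{ass} holds for every $s$ and that $H$ can be taken affine. In (ii), choose $\dt\asymp\epsilon$, $L\asymp\epsilon^{-2d/s}$, $n\asymp\log(1/\epsilon)$ and $N=4nL$. The error is then $O(\epsilon)$. The algorithm uses $\KK N$ draws from $q$ and $O(\KK nL^3)$ arithmetic operations and function evaluations. For any $\kappa>0$, both counts are $O(\epsilon^{-1-\kappa})$ once $s$ is large.

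The exponent in Theorem \ref{main}(a) cannot be improved by any way of training $L$ Gaussians. This follows from a standard counting argument, of the kind used by Maiorov and Meir [21]. We include it for completeness.

\begin{proposition}
Let $g=0$, $\sigma=0$ and $h=0$, so that $p_t=p_0$. For every $L\ge2$ there is a density $p_0$, satisfying Assumption \ref{ass} with constants independent of $L$, such that
\[
\|f-p_0\|_{L^1}\ge c(L\log L)^{-s/d}\qquad\text{for every }f=\sum_{l\le L}\alpha_le^{-|\cdot-z_l|^2/\lambda_l^2}.
\]
\end{proposition}

\begin{proof}
Take a density $\bar p\in C_c^\infty$ equal to a constant $b>0$ on $[0,1]^d$. Take a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|\le b$. For signs $\epsilon_j$, $j\in\{0,\dots,m-1\}^d$, put
\[
p_0=\bar p+m^{-s}\sum_j\epsilon_j\varphi(m\,\cdot-j).
\]
These densities satisfy Assumption \ref{ass}(iii) uniformly in $m$.

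For $y\in(0,1)^d$, the value $f((y+j)/m)-b$ has the form
\[
\sum_{l\le L}\mathsf a_l\,\mathsf q_l^{|j|^2}\prod_{i\le d}\mathsf b_{li}^{j_i}-b,
\]
with $(d+2)L$ parameters that do not depend on $j$. This is a polynomial of degree at most $3dm^2$ in those parameters. By Warren's theorem in the form given in [22], $r\ge\nu$ real polynomials of degree at most $D$ in $\nu$ variables have at most $(8eDr/\nu)^\nu$ sign vectors in $\{-1,0,1\}^r$. So at most $e^{CL\log m}$ sign vectors arise as $f$ and $y$ vary.

Choose $m=\lceil(C'L\log L)^{1/d}\rceil$, with $C'$ so large that this number is below $\frac12e^{m^d/8}$. By Hoeffding's inequality and a union bound, there is $\epsilon$ such that both $\epsilon$ and $-\epsilon$ differ from each of these vectors in at least $m^d/4$ places. For each $y$, therefore, $|f-p_0|((y+j)/m)\ge m^{-s}|\varphi(y)|$ for at least $m^d/4$ indices $j$. Integrating over $y$ gives $\|f-p_0\|_{L^1}\ge m^{-s}\|\varphi\|_{L^1}/4$.
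\end{proof}

\begin{remark}\label{rem}
In [9], the numerator and denominator of \eqref{LB} are described as averages of the one-step likelihood under backward and forward propagation. Consider the first step and a fixed $x$. As $\dt\to0$, almost surely $\ell_1\to1$ locally uniformly, and $\ell_1(y)\le e^{C(1+|y|)\|O\|_T}$. Under Assumption \ref{ass}, dominated convergence shows that both averages of $\ell_1$ tend to one. The lower limit of the left side of \eqref{LB} is thus at least one, while the right side is at most $1/2$. So \eqref{LB} has to be removed if one wants to let $\dt\to0$.
\end{remark}

\section{Conclusions}

With covering centers, a weighted loss and suitably sampled training points, the kernel learning FBSDE filter converges on every finite time interval without a smallness condition on the likelihood. Up to logarithms, its error in $L^1\cap L^2$ is $\dt+L^{-s/d}+\sqrt{L/(NM)}$. This bound includes the optimization error, and its exponent in $L$ is optimal.

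The constants depend on $T$ and $d$, and the analysis assumes exact arithmetic. We have not treated the original iteration of [8, 9], which trains coefficients and bandwidths together on an unweighted loss. We also do not know whether the exponent $s/d$ holds pointwise without the factor $\dt^{-d/4}$.

\end{document}
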